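\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Tcal}{\mathcal{T}}

\begin{document}

\title{\bf\Large Long Arithmetic Computations on Random Variables:\\ When Monte Carlo Can Be Beaten}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the memory needed to carry a probability distribution through a long arithmetic computation. Suppose a register is repeatedly combined with independent random operands by $+,-,\times,\div$. We give a reduced set method that attains Kolmogorov error $\epsilon$ with $\tilde O(1/\epsilon)$ bits, where Monte Carlo needs $1/\epsilon^2$ points. The operands have arbitrary laws, and the hidden factor is polynomial in the word length and in the logarithm of the number of operations. The method rests on a Hilbert space norm that all four operations preserve. The rate is optimal, and the setting is sharp in two directions. With a second register, or with any smooth function that is not a M\"obius map together with its inverse, every method needs $\Omega(1/\epsilon^2)$ bits.
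\end{abstract}

\section{Introduction}

A language with a type for random variables must store each value in bounded space, however many operations produced it. Sch\"olkopf, Muandet, Fukumizu and Peters \cite{KPP} proposed to store a weighted set of points, viewed as an element of a reproducing kernel Hilbert space (RKHS), and to shorten this expansion after each operation. They call this \emph{kernel probabilistic programming}. Its competitor is Monte Carlo, which stores $N$ independent runs and has error $N^{-1/2}$ at any program length. A single compression to $N$ points can be far more accurate, but compression errors accumulate. Does any advantage remain at the end of a long computation?

We answer this question for arithmetic. A \emph{chain program} updates one register by $+,-,\times,\div$ with fresh independent operands. Sums, products, recursions $X\leftarrow AX+B$, continued fractions and scalar Riccati recursions are examples. For chain programs the full advantage survives, up to logarithms. After either of two small extensions, none of it does (Table~\ref{tab}). The positive result has two limitations:
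\begin{itemize}
\item It concerns the size of the representation. The method is slower than sampling, and its logarithmic factors are large.
\item It refers to a computation with $w$-bit rounding noise and dynamic range about $2^{\pm w}$. Proposition~\ref{prop:round} transfers it to exact arithmetic under a mild regularity condition.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
one register; $+,-,\times,\div$ & $\epsilon^{-1}$\\ \hline
two registers; $+,-,\times,\div$ & $\epsilon^{-2}$\\ \hline
one register; $+,-,\times,\div$ and also $\exp,\log$, or also powers & $\epsilon^{-2}$\\ \hline
\end{tabular}
\caption{Memory needed to obtain the distribution function to accuracy $\epsilon$, up to logarithmic factors, when the program length and $2^w$ are sufficiently large powers of $1/\epsilon$.}
\label{tab}
\end{table}

The idea is the following. Arithmetic operations are isometries of a certain function space, so a random operation can only shrink the norm of a test function. The total loss of squared norm over a program is therefore bounded. We design compressions whose variance is proportional to this loss, and the errors then telescope.

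Section~\ref{sec:kernel} introduces the kernel. Section~\ref{sec:main} states and proves the upper bound, along with a version for other data types. Section~\ref{sec:lower} contains the lower bounds. The letters $c,C$ denote positive constants that may change from line to line.

\section{Invariant Kernel Maps}\label{sec:kernel}

\subsection{Invariance and loss of norm}

Let a group $G$ act on a set $\Xcal$, and let $\Hcal$ be a Hilbert space of functions on $\Xcal$ with $\|h\circ g\|=\|h\|$ for all $g\in G$. The RKHS of a kernel satisfying $k(gx,gx')=k(x,x')$ is an example. Note that $g\mapsto\|h\circ g-h\|$ is subadditive on products.

Let $\gamma_1,\dots,\gamma_T$ be independent random elements of $G$. Given $h_T$, define
\begin{equation}\label{eq:back}
h_{t-1}=\E[h_t\circ\gamma_t].
\end{equation}
For a time interval $J=(a,b]$ put $\gamma_J=\gamma_b\cdots\gamma_{a+1}$. The random function $h_b\circ\gamma_J$ has mean $h_a$ and norm $\|h_b\|$. Hence
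\begin{equation}\label{eq:D}
D_J:=\E\|h_b\circ\gamma_J-h_a\|^2=\|h_b\|^2-\|h_a\|^2 .
\end{equation}
Thus $\|h_t\|$ is nondecreasing in $t$, and the $D_J$ of disjoint intervals sum to at most $\|h_T\|^2$.

\subsection{A kernel for the four operations}

Identify $\R\cup\{\infty\}$ with a circle by $x=\tan(\theta/2)$. Until Section~\ref{sec:lower}, distances, derivatives and Fourier coefficients refer to $\theta$. The four operations generate the M\"obius maps $x\mapsto(ax+b)/(cx+d)$. We represent these by real matrices $g$ of determinant $\pm1$ and write $|g|=|g^{-1}|$ for the operator norm. On the circle, $g$ has Lipschitz constant $|g|^2$.

Let $\Hcal$ be the space of real functions, modulo constants, with finite norm
\[
\|h\|^2=\sum_{j\in\Z}|j|\,|\hat h(j)|^2=\frac1{4\pi^2}\iint_{\R^2}\frac{(h(x)-h(y))^2}{(x-y)^2}\,dx\,dy .
\]
This is the classical space $H^{1/2}$; see \cite{NS}. The measure $dx\,dy/(x-y)^2$ is preserved by translations, dilations and $x\mapsto1/x$, so the norm is M\"obius invariant. The reproducing kernel is logarithmic and infinite on the diagonal, and we have to regularize it. Fix an integer $w\ge2$, put $W=2^w$ and $R=32W^2$, and let $\Tcal$ be the real trigonometric polynomials of degree less than $W$.

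\begin{lemma}\label{lem:kernel}
\begin{enumerate}
\item[(a)] If $h\in\Tcal$, then $|h'|\le2W\|h\|$, $|h''|\le2W^2\|h\|$ and $\max h-\min h\le C\sqrt w\,\|h\|$.
\item[(b)] For $0<\eta<1$, the kernel $k(\theta,\theta')=-2\ln|1-(1-\eta^2)^2e^{i(\theta-\theta')}|$ has a feature map $\Phi$ into $\Hcal$ with $\|\Phi(x)\|^2\le4\ln(1/\eta)$. Every Lipschitz function $f$ satisfies
\[
|f(x)-f(y)-\langle f,\Phi(x)-\Phi(y)\rangle|\le4\eta\operatorname{Lip}(f).
\]
\item[(c)] If $h,\tilde h\in\Tcal$ and $|g|>R$, then $\|h\|\le2\|h\circ g-\tilde h\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the Cauchy--Schwarz inequality applied to the Fourier series.

For (b), put $r=1-\eta^2$ and give $\Phi(\theta)$ the coefficients $r^{|j|}e^{-ij\theta}/|j|$, $j\ne0$. Summing the series gives $k$ and the norm bound. The number $\langle f,\Phi(\theta)\rangle$ differs from $f(\theta)-\hat f(0)$ by at most
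\[
\sum_j\min(\eta^2|j|,1)|\hat f(j)|\le\operatorname{Lip}(f)\Big(\sum_{j\neq0}\min(\eta^4,j^{-2})\Big)^{1/2}\le2\eta\operatorname{Lip}(f).
\]

For (c), orthogonal matrices act isometrically on the circle. By the singular value decomposition, $g$ maps the complement of an arc of length $4/|g|$ into an arc of that length. So the mean absolute deviation of $h\circ g$ from a suitable constant is at most $4\operatorname{Lip}(h)/|g|\le8W\|h\|/|g|$. Now $\langle h\circ g,\tilde h\rangle$ is the mean of the product of $h\circ g$ with $\sum_j|j|\hat{\tilde h}(j)e^{ij\theta}$, a function of mean zero bounded by $2W\|\tilde h\|$. Hence $|\langle h\circ g,\tilde h\rangle|\le\frac12\|h\|\|\tilde h\|$, which gives $\|h\circ g-\tilde h\|^2\ge\frac34\|h\|^2$.
\end{proof}

\subsection{Balancing feature vectors}

We will choose signs by the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}, which needs only inner products. We include a proof of the form we use.

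\begin{lemma}\label{lem:bal}
For vectors $u_1,\dots,u_P$ in a Hilbert space there are random signs $\varepsilon_i$, each of mean zero, such that for every vector $f$,
\[
\E\Big\langle f,\sum_i\varepsilon_iu_i\Big\rangle^2\le C\ln(2P)\,\|f\|^2\max_i\|u_i\|^2 .
\]
\end{lemma}

\begin{proof}
Assume $\|u_i\|\le1$ and put $\lambda=6\ln(2P)$. Let $v_i=\sum_{l\le i}\varepsilon_lu_l$ and $\alpha_i=\langle v_{i-1},u_i\rangle/\lambda$. Draw $\varepsilon_i$ with conditional mean $-\alpha_i$, clipped to $[-1,1]$. The rule is symmetric under a global change of sign, so $\E\varepsilon_i=0$.

Consider the modified walk that takes $\varepsilon_i=-\alpha_i$ when $|\alpha_i|>1$. For this walk, Hoeffding's lemma gives
\[
\E e^{\langle f,v_i\rangle}\le e^{\langle f,u_i\rangle^2/2}\,\E e^{\langle\tilde f,v_{i-1}\rangle},\qquad\tilde f=f-\langle f,u_i\rangle u_i/\lambda .
\]
Since $\lambda\|\tilde f\|^2\le\lambda\|f\|^2-\langle f,u_i\rangle^2$, induction yields $\E e^{\langle f,v_i\rangle}\le e^{\lambda\|f\|^2/2}$. The modified walk therefore has $\E\langle f,v_P\rangle^2\le\lambda\|f\|^2$, and it differs from the original walk with probability at most $2Pe^{-\lambda/2}\le P^{-2}$. On that event, the original walk has $\langle f,v_P\rangle^2\le P^2\|f\|^2$.
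\end{proof}

\section{Computing Long Chains of Operations}\label{sec:main}

\subsection{Background and Earlier Work}

Fourier and Mellin transforms handle sums alone or products alone \cite{Springer}. Mixed expressions are usually approximated. The kernel estimators of \cite{KPP} were analyzed there for one operation and for coefficients that do not depend on the sample. Simon-Gabriel et al.\ \cite{SG} proved consistency for dependent expansions, and gave rates that are at best of Monte Carlo order. Hallqvist Elias, Selby and Stanley-Marbell \cite{DCG}, building on \cite{Bilgin}, compress after every node of a computational graph. Their Wasserstein bound has a compression term of order $1/N$, multiplied by path lengths and by products of Lipschitz constants. Array-RQMC \cite{LLT} and sequential kernel herding \cite{LLB} also improve on independent sampling, with analyses that add up one-step errors or use forgetting properties of the chain.

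For chain programs, the natural benchmark is systematic resampling of the sorted points after every step. Each resampling is unbiased and changes the probability of any arc by $O(1/N)$, so $T$ steps give error $O(\sqrt T/N)$. Once $T\ge N$, this is no better than Monte Carlo. Quantile sketches \cite{Merge,KLL} achieve error $\tilde O(1/N)$ under arbitrarily many \emph{unions} of data sets. We know of no such earlier result for the four arithmetic operations.

Our method borrows three devices. Merging over dyadic blocks goes back to Bentley and Saxe \cite{BS}. Halving a point set by balancing feature vectors is the basis of kernel thinning \cite{DM}. Short words in a group are found by the cube doubling of Babai and Szemer\'edi \cite{BSz}; its use here was suggested by work on sparsifying Cayley graphs \cite{BKLM,HLMPZ}. What we add is a way to charge every compression to the losses \eqref{eq:D}, together with its realization for the noncompact M\"obius group.

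\subsection{Chain Programs and the Main Result}

A \emph{chain program} starts from $X_0=0$ and sets $X_t=g_t(X_{t-1})$ for $t=1,\dots,T$. The $g_t$ are independent random M\"obius maps with arbitrary laws. This covers the instructions
\[
X\leftarrow X\pm Y,\quad Y-X,\quad X\cdot Y,\quad X/Y,\quad Y/X
\]
with a fresh operand $Y$, almost surely nonzero in the last three cases.

An \emph{evaluator} reads the instructions once, in order, and then answers queries about the output. Its \emph{memory} is the number of bits it keeps from one instruction to the next. Our evaluator only needs to draw samples of the current instruction.

We model rounding by independent rotations $\rho_0,\dots,\rho_T$ of the circle. Their angles have the Fej\'er density $\frac1{2\pi}\sum_{|j|<W}(1-|j|/W)e^{ij\theta}$, for which $\Pr(|\theta|>\delta)\le C/(W\delta)$. The \emph{rounded output} is
\[
X^{(w)}=\rho_T\gamma_T\cdots\gamma_1(0),\qquad\gamma_t=g_t\rho_{t-1}.
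\]
We write $d_K$ for the Kolmogorov distance, the uniform distance between distribution functions.

\begin{theorem}\label{thm:main}
Let $n\ge2$ be a power of two and let $n,T\le2^w$. There is an evaluator that stores $O(nw^3)$ weighted points in $O(nw^6)$ bits and returns a probability measure $\hat p$ with the following property. For every chain program of length $T$ and every function $h$ of total variation at most one,
\begin{equation}\label{eq:main}
\E\Big(\int h\,d\hat p-\E h(X^{(w)})\Big)^2\le\frac{Cw^7}{n^2}.
\end{equation}
With $O(nw^7)$ bits, one obtains $d_K(\hat p,X^{(w)})\le Cw^{7/2}/n$ with probability at least $1-2^{-w}$. All constants are absolute.
\end{theorem}

The proof is completed in Section~\ref{sec:analysis}. On a bounded interval, the unit ball of a Gaussian RKHS has bounded variation, so a bound on $d_K$ also bounds the kernel mean error studied in \cite{KPP}. The next statement removes the rounding.

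\begin{proposition}\label{prop:round}
Suppose the first instruction is $X\leftarrow X+Y$, and each of $X_1,\dots,X_T$ gives mass at most $Q$ to every arc of length $2^{-w/2}$. Then $d_K(X_T,X^{(w)})\le CT(Q+2^{-w/2})$.
\end{proposition}

\begin{proof}
Measure the distance between two laws by their largest discrepancy on an arc. Applying an independent random M\"obius map does not increase this distance. Delete $\rho_0,\rho_1,\dots,\rho_T$ in this order. Each deletion compares an exact value $X_t$ with a perturbation of it; for $\rho_0$, take $t=1$. The perturbation is $O(2^{-w/2})$ except with probability $O(2^{-w/2})$. Each deletion therefore costs $O(Q+2^{-w/2})$.
\end{proof}

For instance, if the $X_t$ have densities bounded by $L$ on the circle, then $w=O(\log(TL/\epsilon))$ suffices for accuracy $\epsilon$. The exact output law is then obtained with $\epsilon^{-1}\operatorname{polylog}(TL/\epsilon)$ bits.

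\subsection{Reducing the Expansions}\label{sec:alg}

We describe the method for a general process $X_t=\gamma_tX_{t-1}$ on a set with a group action, started at a point $x_0$. It keeps a list of \emph{particles}, with weights in $\{n^{-2},2n^{-2},4n^{-2},\dots,n^{-1}\}$. Initially there are $n$ particles of weight $1/n$ at $x_0$. We write $\nu_t$ for the probability measure represented by the list after instruction $t$ has been fully processed.

A \emph{block} is a dyadic interval $J=(a,b]=(i2^j,(i+1)2^j]\subset(0,T]$. A \emph{$J$-family} consists of the descendants of one particle of $\nu_a$. The \emph{label} $\Lambda_J$ of a particle is the product of the maps applied along its ancestral line during $J$. Instruction $t$ is processed as follows.

\begin{enumerate}
\item \emph{Move.} Split all particles into particles of weight $n^{-2}$. Apply an independent sample of $\gamma_t$ to each.
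\item \emph{Reduce.} Treat the blocks $J$ that end at $t$, shortest first. For each $J$, run through $q=n^{-2},2n^{-2},\dots,(2n)^{-1}$. Within each $J$-family, pair up the particles of weight $q$, leaving at most one unpaired. While at least $n$ of these pairs remain in total, apply the halving rule to the remaining pairs.
\end{enumerate}

The \emph{halving rule} receives $P$ pairs. Pair $i$ has positions $x_i,x_i'$, labels $\Lambda_i,\Lambda_i'$, and a map $s_i=\Lambda_i'\Lambda_i^{-1}$ taking $x_i$ to $x_i'$. The rule selects a set $I$ of at least $P/2$ pairs, and signs $\varepsilon_i$ that have mean zero given $I$. For $i\in I$, it keeps the primed particle if $\varepsilon_i=1$ and the other one if $\varepsilon_i=-1$, and doubles its weight. We specify the choice of $I$ and of the signs below.

Reductions for $J$ and its sub-blocks preserve the weight of each $J$-family. In particular, no weight ever exceeds $1/n$. After instruction $t$, a particle needs its label and family index only for the $O(w)$ blocks in the binary decomposition of $(0,t]$.

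\begin{lemma}\label{lem:size}
Every $\nu_t$ has $O(nw^3)$ particles.
\end{lemma}

\begin{proof}
Consider the list just after $J=(a,b]$ is reduced. There are at most $w$ values of $q$, so fewer than $nw$ pairs remain. The weight of a family is a power of two. If a family has several members, its smallest weight therefore occurs an even number of times, and the family contains a remaining pair. So there are at most $nw$ such families, each with at most $w$ unpaired members. The list thus has at most $3nw^2$ more particles than $\nu_a$. Sum over the binary decomposition of $(0,t]$.
\end{proof}

The $n^2$ particles of a move are temporary, and they need not exist simultaneously. One may generate the families one at a time, as leaves of a binary tree, and apply the reduction at every node. In the analysis below this counts each block of length one $O(w)$ times, which leaves the bounds unchanged.

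\subsection{Error Analysis}\label{sec:analysis}

Fix $h_T$ and define $h_t$ by \eqref{eq:back}. The method does not know these functions. The error is $\nu_T(h_T)-h_0(x_0)$, and we follow it through the moves and reductions.

A particle has a \emph{history}, the sequence of maps along its ancestral line. Moves sample the correct transition, and halvings preserve weights in expectation. Hence, for any function $\psi$ of the history and at any fixed stage of instruction $t$,
\begin{equation}\label{eq:unbiased}
\E\sum_{\text{particles}}\text{weight}\cdot\psi(\text{history})=\E\psi(\gamma_1,\dots,\gamma_t).
\end{equation}
The moves therefore contribute martingale differences of total variance
\begin{equation}\label{eq:moves}
n^{-2}\sum_t\E\big(h_t(\gamma_tX_{t-1})-h_{t-1}(X_{t-1})\big)^2 .
\end{equation}

For a block $J=(a,b]$, define the \emph{cost} of a history and the cost of a pair by
\begin{align*}
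\beta_J&=(h_b(X_b)-h_a(X_a))^2+\|h_b\circ\Lambda_J-h_a\|^2,\\
\chi_i&=(h_b(x_i')-h_b(x_i))^2+\|h_b\circ s_i-h_b\|^2 .
\end{align*}
The two members of a pair share $X_a$, and $\|h_b\circ s_i-h_b\|=\|h_b\circ\Lambda_i'-h_b\circ\Lambda_i\|$. So $\chi_i$ is at most twice the sum of their costs $\beta_J$.

\begin{lemma}\label{lem:acc}
Suppose that on every input, the halving rule satisfies
\begin{equation}\label{eq:H}
\E\Big(\sum_{i\in I}\varepsilon_i\big(h_b(x_i')-h_b(x_i)\big)\Big)^2\le\frac AP\sum_{i=1}^P\chi_i+\zeta .
\end{equation}
Then the total change in $\nu(h_t)$ caused by reductions has mean zero and variance at most $4An^{-2}\sum_J\E\beta_J+CTw^2\zeta$.
\end{lemma}

\begin{proof}
The changes caused by successive halvings are martingale differences. Fix $J$ and $q$. Let $\bar\beta$ be the weighted sum of $\beta_J$ over the list at the moment when the particles of weight $q$ are paired. Then $q\sum_i\chi_i\le2\bar\beta$, and $\E\bar\beta=\E\beta_J$ by \eqref{eq:unbiased}. A halving applied to $P$ of these pairs has variance at most $2Aq\bar\beta/P+\zeta$. The successive values of $P$ are at least $n$ and drop by a factor of at least two, so $\sum1/P\le2/n$. Finally, $\sum q\le1/n$, and there are $O(Tw^2)$ halvings in all.
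\end{proof}

Independent signs would give \eqref{eq:H} with $A=P$. We need $A$ polynomial in $w$, so that $P$ pairs cost about as much as one.

\paragraph{Finite groups.}
We begin with a setting free of rounding. It covers, for example, bit strings under random masks and permutations, with any kernel that depends on Hamming distance.

\begin{theorem}\label{thm:finite}
Let a finite group $G$ act on $\Xcal$, and let $k$ be an invariant kernel with $k(x,x)\le1$. Let $\gamma_1,\dots,\gamma_T$ be independent, with arbitrary laws, and let $n,T,|G|\le2^w$. With a suitable halving rule, the expansion $\hat\mu=\int k(x,\cdot)\,d\nu_T(x)$ has $O(nw^3)$ terms and is unbiased for $\mu=\E k(X_T,\cdot)$. For every $h$ in the RKHS,
\[
\E\langle h,\hat\mu-\mu\rangle^2\le Cw^4\|h\|^2/n^2 .
\]
\end{theorem}

\begin{proof}
The rule builds a \emph{cube} $\Ccal\subset G$, starting from the identity alone. Call pair $i$ \emph{covered} if $s_i\in\Ccal^{-1}\Ccal$. While fewer than $P/2$ pairs are covered, draw an uncovered pair $j$ uniformly at random and replace $\Ccal$ by $\Ccal\cup\Ccal s_j$. At the end, let $I$ be the set of covered pairs and $S$ the set of drawn pairs.

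Each draw doubles $|\Ccal|$, so $|S|\le w$. Each draw is uniform on more than half of the pairs, so
\begin{equation}\label{eq:draws}
\E\sum_{j\in S}\chi_j\le\frac{Cw}P\sum_{i=1}^P\chi_i .
\end{equation}
Put $f_j=h_b\circ s_j-h_b$. Applying $s_j$ to a point $y$ changes $h_b$ by $f_j(y)$, and applying $s_j^{-1}$ changes it by $-f_j(s_j^{-1}y)$. For $i\in I$, the map $s_i$ is a word in the $s_j^{\pm1}$, $j\in S$, in which each $j$ occurs at most twice. Telescoping along this word gives
\begin{equation}\label{eq:word}
h_b(x_i')-h_b(x_i)=\sum_l\pm f_{j_l}(y_l),
\end{equation}
where the indices, points and signs do not depend on $h_b$.

Since $f_j(y)=\langle f_j,k(y,\cdot)\rangle$, the right side equals $\langle f,u_i\rangle$ in $\Hcal^S$, where $f=(f_j)_{j\in S}$. Here $\|f\|^2\le\sum_{j\in S}\chi_j$, and the vectors $u_i$ are known to the method and satisfy $\|u_i\|^2\le4w$. Choose the signs by Lemma~\ref{lem:bal}. Since $P\le n^2$, the bound \eqref{eq:draws} gives \eqref{eq:H} with $A=Cw^3$ and $\zeta=0$.

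Take $h_T=h$. The process $h_t(X_t)$ is a martingale bounded by $\|h\|$. Together with \eqref{eq:D}, this shows that the $\E\beta_J$ over blocks of one length sum to at most $2\|h\|^2$. It also bounds \eqref{eq:moves} by $\|h\|^2/n^2$. There are at most $w+1$ lengths, so Lemmas~\ref{lem:size} and~\ref{lem:acc} finish the proof.
\end{proof}

\paragraph{Real arithmetic.}
The M\"obius group contains free subgroups, so a cube might double forever. Labels may also grow exponentially with time. Lemma~\ref{lem:kernel}(c) resolves both problems: a very large map costs as much as the whole norm of the test function, and then no fine information about it is needed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the method with $\gamma_t=g_t\rho_{t-1}$, and let $\hat p$ be $\nu_T$ convolved with the Fej\'er density. Put $h_T=\E[h\circ\rho_T]$. The error in \eqref{eq:main} is then $\nu_T(h_T)-h_0(0)$. Each $h_t$ is a convolution with the Fej\'er density, so $h_t\in\Tcal$. Since $|\hat h(j)|\le C/|j|$, we have $\|h_T\|^2\le Cw$. It suffices to bound the mean square error by $Cw^6\|h_T\|^2/n^2$.

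Let $\eta=W^{-C_1}$, with a large absolute constant $C_1$, and take $\Phi$ from Lemma~\ref{lem:kernel}(b). Call a quantity \emph{negligible} if it is $O(W^C\eta\|h_T\|)$, or $O(W^C\eta\|h_T\|^2)$ when it is quadratic in $h_T$, with an exponent $C$ independent of $C_1$. Only $W^{O(1)}$ such terms will be added. For large $C_1$, their contribution to the mean square error is thus $O(\|h_T\|^2/n^2)$.

\emph{Step 1: storage.} Round positions and matrix entries to $C_2w^2$ binary places. A stored matrix stands for its multiple of determinant $\pm1$. From now on $X_t$ denotes the rounded position, which is still a function of the history.

The label of a block of length one is $\gamma_t$, rounded. The label of a longer block is the product of the labels of its halves, rounded. If the matrix to be rounded has norm above $2R$, or if either half has label $*$, store the symbol $*$ instead. Each of the at most $w$ levels of multiplication magnifies errors by at most $W^C$. For large $C_2$, and $\Lambda_J\ne*$, it follows that $\Lambda_J$ is within $\eta$ of $\gamma_J$, and $\Lambda_JX_a$ is within $\eta$ of $X_b$. If $\Lambda_J=*$, then a smallest sub-block $J'$ with label $*$ has $|\gamma_{J'}|>R$.

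A particle takes $O(w^3)$ bits, so Lemma~\ref{lem:size} gives the memory bound. Put $s_i=*$ if either label of pair $i$ is $*$. In the definitions of $\beta_J$ and $\chi_i$, read a squared norm involving $*$ as $\|h_b\|^2$. Then $\chi_i$ is still at most twice the sum of the two costs, and Lemma~\ref{lem:acc} applies.

\emph{Step 2: the total cost.} For a block $J'=(a',b']$, Lemma~\ref{lem:kernel}(c) gives
\[
\Pr(|\gamma_{J'}|>R)\,\|h_{b'}\|^2\le4D_{J'}.
\]
If $J'\subset J=(a,b]$, then $\|h_a\|\le\|h_{b'}\|$. Using \eqref{eq:D} and a union bound,
\[
\Pr(\Lambda_J=*)\|h_b\|^2\le D_J+\Pr(\Lambda_J=*)\|h_a\|^2\le D_J+4\sum_{J'\subset J}D_{J'}\le(4w+5)D_J .
\]
If $\Lambda_J\ne*$, then $\|h_b\circ\Lambda_J-h_b\circ\gamma_J\|$ is negligible, by Lemma~\ref{lem:kernel}(a) and the inequality $\|f\|\le\max|f'|$. So the second term of $\beta_J$ has expectation at most $CwD_J$, up to a negligible error.

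Rounding a position changes $h_t$ negligibly. Hence $h_t(X_t)$ is a martingale up to negligible errors, and $|h_T(X_T)-h_0(0)|^2\le Cw\|h_T\|^2$ by Lemma~\ref{lem:kernel}(a). Its squared increments over disjoint intervals thus have total expectation at most $Cw\|h_T\|^2$. We conclude that \eqref{eq:moves} is at most $Cw\|h_T\|^2/n^2$, and that
\begin{equation}\label{eq:total}
\sum_J\E\beta_J\le Cw^2\|h_T\|^2 .
\end{equation}

\emph{Step 3: the halving rule.} Build a cube of matrices as in Theorem~\ref{thm:finite}, with two changes. Pair $i$ is now covered if $s_i\ne*$ and $|gs_i-g'|\le\eta$ for some $g,g'\in\Ccal$. Also, we stop with an \emph{overflow} if the drawn pair $j$ has $s_j=*$, or if $\Ccal s_j$ contains a matrix of norm above $R$. This last pair is included in $S$.

Before an overflow, all matrices in $\Ccal$ have norm at most $R$. Compare two of the $2^m$ products formed by $m$ draws, at the last letter in which they differ. They have the forms $gs_jg''$ and $g'g''$, where $|gs_j-g'|>\eta$ and $g''\in\Ccal$. So they are more than $\eta/R$ apart. A volume bound in four dimensions gives $2^m\le(1+2R^2/\eta)^4$. Thus $|S|\le Cw$, and \eqref{eq:draws} holds.

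Suppose there is an overflow. If $s_j=*$, then $\|h_b\|^2\le\chi_j$. Otherwise, Lemma~\ref{lem:kernel}(c) and subadditivity give $\|h_b\|\le2\sum_{j\in S}\|h_b\circ s_j-h_b\|$. In both cases, $\|h_b\|^2\le Cw\sum_{j\in S}\chi_j$. Let $I$ contain all pairs, and put $f=h_b$ and $u_i=\Phi(x_i')-\Phi(x_i)$. Then $\|u_i\|^2\le Cw$.

Suppose there is no overflow, and let $I$ be the set of covered pairs. All matrices involved have norm $W^{O(1)}$, so \eqref{eq:word} holds up to a negligible error. Put $d_j=h_b(x_j')-h_b(x_j)$, which differs negligibly from $f_j(x_j)$. As $\operatorname{Lip}(f_j)\le W^C\|h_T\|$, Lemma~\ref{lem:kernel}(b) gives
\[
f_j(y)=d_j+\langle f_j,\Phi(y)-\Phi(x_j)\rangle+\text{negligible}.
\]
Substituting this into \eqref{eq:word} produces an inner product in $(\R\oplus\Hcal)^S$ between $f=(d_j,f_j)_{j\in S}$ and a vector $u_i$. Here $\|f\|^2=\sum_{j\in S}\chi_j$ and $\|u_i\|^2\le Cw^2$.

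In either case, the $u_i$ do not depend on $h_b$, and for $i\in I$,
\[
h_b(x_i')-h_b(x_i)=\langle f,u_i\rangle+\text{negligible},\qquad\|f\|^2\|u_i\|^2\le Cw^2\sum_{j\in S}\chi_j .
\]
Choose the signs by Lemma~\ref{lem:bal}. With \eqref{eq:draws}, this proves \eqref{eq:H} for $A=Cw^4$ and a negligible $\zeta$. Lemma~\ref{lem:acc} and \eqref{eq:total} now give \eqref{eq:main}.

\emph{Step 4: uniformity.} Run $Cw$ independent copies and take the pointwise median of their distribution functions. The law of $X^{(w)}$ is continuous. At each of its quantiles of order $i/n$, the inequalities of Chebyshev and Hoeffding bound the error of the median by $Cw^{7/2}/n$, except with probability $2^{-2w}$. A union bound and monotonicity give the claim about $d_K$.
\end{proof}

\section{Further Registers and Further Operations}\label{sec:lower}

One may ask whether Theorem~\ref{thm:main} extends to general expression trees, or to the exponentiation used in the experiments of \cite{KPP}. It extends to neither, whatever representation is used.

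In this section an evaluator receives an exact description of each instruction. It has unlimited computation and randomness, and it knows how many instructions it has read. Only its memory is restricted. Distances are now Euclidean.

\begin{theorem}\label{thm:lower}
For every evaluator with $B\ge2$ bits of memory, there are a program of length $B^{O(1)}$ and a threshold $z$ for which its estimate of $\Pr(\text{output}>z)$ has root mean square error at least
\begin{enumerate}
\item[(a)] $c/B$, for chain programs;
\item[(b)] $c/\sqrt B$, if a second register may repeatedly run a chain program and add the result to the first;
\item[(c)] $c/\sqrt B$, for chain programs with the additional instructions $X\leftarrow\varphi(X)$ and $X\leftarrow\varphi^{-1}(X)$. Here $\varphi$ is any fixed $C^4$ diffeomorphism between open intervals that is not a M\"obius map, and constants may depend on $\varphi$.
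\end{enumerate}
The bounds also hold for the rounded outputs, whenever $w\ge C\log B$.
\end{theorem}

Monte Carlo with $O(w)$ bits per run matches (b) and (c) up to a factor $O(\sqrt w)$. We prepare the proof with two lemmas.

We will draw a program at random and bound the average squared error. For this purpose we may fix the evaluator's random bits. The program consists of independent rounds. The first part of round $t$ is determined by a vector $\sigma_t$ of independent uniform signs. The rest is determined by an independent variable $\tau_t$. Both parts have fixed lengths.

Let $\Fcal_t$ be generated by the first $t$ rounds. Let $m_t$ be the memory after the first part of round $t$, and put $\bar\sigma_t=\E[\sigma_t\mid\Fcal_{t-1},m_t]$. Write $F$ for the correct answer and $\hat F$ for the estimate.

\begin{lemma}\label{lem:info}
We have $\sum_j\E[\bar\sigma_{tj}^2\mid\Fcal_{t-1}]\le2B$. Moreover, if $Z_t=\sum_j\alpha_{tj}(\tau_t)(\sigma_{tj}-\bar\sigma_{tj})$ for some functions $\alpha_{tj}$, then
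\[
\E(\hat F-F)^2\cdot\sum_t\E Z_t^2\ge\Big(\sum_t\E[Z_tF]\Big)^2 .
\]
\end{lemma}

\begin{proof}
Condition on $\Fcal_{t-1}$. By Pinsker's inequality, the mutual information between $\sigma_{tj}$ and $m_t$ is at least $\frac12\E\bar\sigma_{tj}^2$. The signs are independent, so these informations sum to at most the entropy of $m_t$, which is at most $B\ln2$.

Next, $Z_t$ is $\Fcal_t$-measurable. It has mean zero given $\Fcal_{t-1}$, $m_t$, $\tau_t$ and all later rounds, and these determine $\hat F$. So the $Z_t$ are orthogonal to each other and to $\hat F$. Apply Cauchy--Schwarz to $\sum_tZ_t$ and $F-\hat F$.
\end{proof}

The second lemma says that $\varphi$ lets us program any increasing rearrangement at polynomial cost. A qualitative relative is the maximality of the M\"obius group among closed groups of circle homeomorphisms \cite{GM}.

\begin{lemma}\label{lem:move}
Let $N$ be a large integer. Let $x_1<\dots<x_m$ and $y_1<\dots<y_m$ lie in $[-\frac12,\frac12]$, with consecutive gaps at least $1/N$. There is a sequence of at most $N^C$ deterministic instructions, using $\varphi^{\pm1}$ and arithmetic, that is increasing on $[x_1,x_m]$ and takes each $x_i$ to within $N^{-3}$ of $y_i$. This remains true if rotations by angles at most $N^{-C}$ are inserted between the instructions.
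\end{lemma}

\begin{proof}
\emph{Flows.} The Schwarzian derivative of $\varphi$ is nonzero at some point. After composing with M\"obius maps, we may therefore assume that $\varphi^{\pm1}(x)=x\pm\kappa x^3+O(x^4)$ near $0$, with $\kappa\ne0$. Conjugating by a dilation gives $x+sx^3+O(|s|^{3/2})$ on any fixed bounded interval, for small $s$ of either sign. Conjugating further by $1/(x\pm2)$ gives $x-s/(x\pm2)+O(|s|^{3/2})$ on $[-\frac32,\frac32]$. We also have the maps $x+s$, $(1+s)x$ and $x/(1-sx)$.

By composition, a bounded number of instructions realizes $x+sv(x)+O(|s|^{3/2})$ on $[-\frac32,\frac32]$, for every combination $v$, with bounded coefficients, of
\[
1,\quad x,\quad x^2,\quad x^3,\quad1/(x-2),\quad1/(x+2).
\]
If $v(\pm1)=0$, the flow of $v$ preserves $[-1,1]$. By Gronwall's inequality, $t/s$ such steps follow it for time $t$ with error $Ce^{Ct}\sqrt s$. Flows for times $O(\log N)$ can thus be realized to any accuracy $N^{-O(1)}$ with $N^{O(1)}$ instructions. Sufficiently small rotations are absorbed in the term $O(|s|^{3/2})$. Each step is continuous, injective and close to the identity, hence increasing.

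\emph{Moving one point.} Put $U(x)=x/\sqrt{1-x^2}$. In the coordinate $u=U(x)$, the flow of $x(1-x^2)$ is the dilation $u\mapsto e^tu$. For $|d|<1$, the field
\[
v_d(x)=(d-x)(1-x^2)^2/(4-x^2)
\]
is also available. In the coordinate $u$, its speed is at most $(1+u^2)^{-1/2}$, and it attracts every point to $U(d)$. By compactness, there is a fixed time after which its flow has taken $[-2,2]$ to within $\frac1{12}$ of $U(d)$, whenever $|U(d)|\le2$.

Let $\delta=N^{-3}$, $|z|\le\frac12$ and $|z'-z|\le\delta$. By conjugating with a M\"obius map and the dilation flow, we can run the flow of $v_d$ in the coordinate
\[
u_z(x)=\delta^{-1}U\Big(\frac{x-z}{1-zx}\Big).
\]
Here $|u_z|\le2$ on $[z-\delta,z+\delta]$, and $0<dx/du_z\le3\delta$ on $(-1,1)$. Choose $U(d)=u_z(z')$. The resulting map takes $[z-\delta,z+\delta]$ to within $\delta/4$ of $z'$. A point at distance at least $1/(2N)$ from $z$ has $|u_z|\ge1/(6N\delta)$, so it moves by $O(N\delta^2)$. We realize this map to accuracy $\delta^2$.

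\emph{Moving all points.} Let $m$ centers travel linearly from the $x_i$ to the $y_i$ in $1/\delta$ sweeps. In each sweep, advance them one at a time by the map just constructed. Their gaps remain at least $1/N-\delta$. The image of $x_i$ is within $\delta/2$ of its center after its own move. Before its next move it drifts by $O(N^2\delta^2)<\delta/2$. By induction, it always stays within $\delta$ of its center. By monotonicity, all points of $[x_1,x_m]$ stay in the domains of the maps used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $K=4B$. Use one instruction $X\leftarrow X+Y$, with $Y$ uniform on the points $j+\sigma_j/4$, $1\le j\le K$. Let the threshold $\tau$ be uniform on $\{1,\dots,K\}$. Then $F$ equals $\sigma_\tau/(2K)$ plus a function of $\tau$. For $Z=\sigma_\tau-\bar\sigma_\tau$ we have $\E Z^2\le1$ and $\E[ZF]\ge(1-2B/K)/(2K)=1/(4K)$. Apply Lemma~\ref{lem:info}.

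(b) Let $K=4B$ and $\delta=1/(8K)$. In round $t=1,\dots,K$, load the second register with a variable $Y_t$ that is uniform on the points $j+\delta\sigma_{tj}$, $1\le j\le K$. Then compute $\delta/(Y_t-\tau_t)$ and add it to the first register. The constant $\tau_t$ is drawn uniformly from $\{1,\dots,K\}$ when the program is chosen.

The summand equals $\xi_t=\sigma_{t\tau_t}$ with probability $1/K$. Otherwise its size is at most $2\delta$, and these small terms total at most $\frac14$. Thus $F=\Pr(\text{output}>\frac12)$ is a function of $\xi_1,\dots,\xi_K$. Changing one $\xi_t$ from $-1$ to $1$ raises $F$ by at least $K^{-1}(1-1/K)^{K-1}\ge1/(eK)$.

Given $\Fcal_{t-1}$, it follows that $\E[F\mid\Fcal_t]$ is affine in $\xi_t$ with slope at least $1/(2eK)$. For $Z_t=\xi_t-\bar\sigma_{t\tau_t}$ we get $\E Z_t^2\le1$ and $\E[Z_tF]\ge(1-2B/K)/(2eK)$. Lemma~\ref{lem:info} gives $\E(\hat F-F)^2\ge c/K$.

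(c) We simulate a random walk in a space-time random environment; see \cite{BRS} for the fluctuations of such walks. Let $K$ be odd, and consider the grid $\frac18\Z\cap[-K^2-1,K^2+1]$. The register holds its value scaled by $1/(4K^2)$.

Any nondecreasing map between subsets of this grid can be executed by $K^{O(1)}$ instructions, in the following sense: values within $\frac1{32}$ of a source point go to within $\frac1{64}$ of its image. To see this, apply Lemma~\ref{lem:move} to the endpoints of the source intervals, with distinct increasing targets within $\frac1{128}$ of the images. We may therefore reason as if the register were exactly on the grid. We pad with identity instructions so that all these sequences have the same length.

There are $K^2$ rounds. Before round $t$, the register holds an integer $j\equiv t-1\pmod2$. Let the $\tau_{tj}$ be independent and uniform on $\{0,1\}$. The round consists of four steps, of which only the first depends on $\sigma_t$:
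\begin{enumerate}
\item Map $j$ to $j+\sigma_{tj}/4$.
\item Map $j\pm\frac14$ to $j\pm\tau_{tj}/4$.
\item Add a variable uniform on $\{\pm\frac18,\pm\frac38\}$.
\item Round to the nearest integer of the same parity as $t$.
\end{enumerate}
The register moves from $j$ to $j\pm1$ with probabilities $\frac12\pm\frac14\sigma_{tj}\tau_{tj}$. Let $F$ be the probability, given the environment $(\sigma,\tau)$, that the final value is positive.

Let $p_t$ be the law of the register before round $t$, given the environment. Let $S_r$ be a simple symmetric random walk, and put $b_t(j)=\Pr(S_{K^2-t}=-j)$. Averaging over the environment turns the register into this walk. Hence $\E p_t$ is the law of $S_{t-1}$, and
\[
\E[F\mid\Fcal_t]-\E[F\mid\Fcal_{t-1}]=\frac14\sum_jp_t(j)b_t(j)\sigma_{tj}\tau_{tj}.
\]
From now on take $t\le K^2/2$ and $j\equiv t-1\pmod2$. Stirling's formula gives $b_t(j)\le C/K$ for all $j$, and $b_t(j)\ge c/K$ for $|j|\le2K$. Define
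\[
Z_t=\sum_jb_t(j)(2\tau_{tj}-1)(\sigma_{tj}-\bar\sigma_{tj}).
\]
Averaging over $\tau_t$ removes the cross terms and yields
\[
\E Z_t^2\le\sum_jb_t(j)^2\le\frac CK,\qquad\E[Z_tF]=\frac18\sum_jb_t(j)^2\,\E\big[p_t(j)(1-\bar\sigma_{tj}^2)\big].
\]
Since $\Pr(|S_{t-1}|\le2K)\ge\frac34$, we have $\sum_{t,j}b_t(j)^2\,\E p_t(j)\ge c$.

To bound the subtracted term, run two independent walkers in the same environment, and average over the environment. Half their difference is a simple symmetric random walk with holding times, and it leaves $0$ with probability $7/16$ per step. In $K^2$ jumps it visits $0$ an expected $O(K)$ times. Hence $\sum_{t,j}\E p_t(j)^2\le CK$. By Cauchy--Schwarz, $\bar\sigma_{tj}^4\le\bar\sigma_{tj}^2$ and Lemma~\ref{lem:info},
\[
\sum_{t,j}b_t(j)^2\,\E[p_t(j)\bar\sigma_{tj}^2]\le\frac C{K^2}\sqrt{K}\sqrt{BK^2}=C\sqrt{B/K}.
\]
Choose $K$ to be about a large constant times $B$. Then $\sum_t\E[Z_tF]\ge c$, while $\sum_t\E Z_t^2\le CK$. Lemma~\ref{lem:info} gives $\E(\hat F-F)^2\ge c/B$.

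In all three constructions, the event in question is unchanged by rotations with angles at most $B^{-C}$. If $w\ge C'\log B$ with $C'$ large, the probability that some angle exceeds this is much smaller than the errors just obtained. This proves the last assertion.
\end{proof}

\section{Conclusions}

Weighted point sets can keep a quadratic advantage in size over Monte Carlo through long arithmetic computations. The kernel that makes this possible is determined by the operations, through invariance, and the same principle applies to finite group actions. With a second register, or a non-M\"obius function and its inverse, Monte Carlo is essentially the best representation in the worst case.

Several questions remain. We search the cube by brute force, in time polynomial in $2^w$, and a practical halving rule is still missing. We have not treated the much larger dynamic range of floating point numbers. Finally, Theorem~\ref{thm:lower}(c) uses both $\varphi$ and $\varphi^{-1}$, and we do not know what happens if only a function such as the logarithm is added.

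\end{document}
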